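\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ex}{\mathbf{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\nae}{\mathrm{NAE}}

\title{The Random NAE $k$-SAT Threshold Is Within $1/4$\\
of Half the Random $k$-SAT Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $r_k$ and $s_k$ be the thresholds of random $k$-SAT and random
Not-All-Equal $k$-SAT. Achlioptas and Moore found the order of $r_k$ by
bounding $s_k$ and using $r_k\ge s_k$. We prove that for every $k\ge3$,
\[
(1-\delta_k)\,\frac{r_k}{2}\;\le\; s_k\;\le\;\frac{r_k}{2},
\qquad \delta_k=\frac{1}{2\sqrt{(2^k-1)(2^k-2)}} .
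\]
The second inequality doubles their bound on $r_k$. The first, our main
result, is exact up to an additive $o(1)$ as $k\to\infty$. Combined with
the recent determination of $r_k$ by Achlioptas and Vorobyev, it gives
$s_k>2^{k-1}\ln2-\frac{\ln2}{2}-\frac14-k^22^{-k-2}$ for every $k\ge3$,
and the two inequalities narrow the range $1.514\le s_3\le2.214$ to
$1.968\le s_3\le2.134$.
\end{abstract}

\section{Introduction}

A $k$-clause is a disjunction of literals on $k$ distinct variables. Let
$F_k(n,m)$ consist of $m$ independent uniformly random $k$-clauses on $n$
variables. An assignment \emph{NAE-satisfies} a clause if it makes some
literal true and some literal false. We say that an event holds with high
probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$. For
fixed $k\ge3$ put
\begin{align*}
r_k&=\sup\{r: F_k(n,rn)\text{ is satisfiable w.h.p.}\},\\
s_k&=\sup\{r: F_k(n,rn)\text{ is NAE-satisfiable w.h.p.}\}.
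\end{align*}
Both numbers are sharp thresholds, by work of Carenini~\cite{Car} and
Zakharov~\cite{Zak} respectively, although we will not need this.

The two problems have been linked since Achlioptas and Moore~\cite{AM}
observed that the second moment method, which fails for the number of
satisfying assignments, succeeds for the number of NAE-satisfying ones.
They proved
\begin{equation}\label{eq:AM}
r_k\;\ge\; s_k\;\ge\;2^{k-1}\ln2-\frac{\ln2}{2}-\frac12-o_k(1).
\end{equation}
This left two gaps. For $r_k$ the bound is a factor of $2$ below the first
moment bound, and they asked how that factor could be recovered. For $s_k$
their table of lower and upper bounds shows an additive gap that falls
from about $0.7$ at $k=3$ to about $1/4$.

Later work treated the two gaps separately. For $k$-SAT, Achlioptas and
Peres~\cite{AP} weighted the assignments and obtained $r_k=2^k\ln2-O(k)$.
Coja-Oghlan and Panagiotou~\cite{CP16} reached
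$r_k=2^k\ln2-(1+\ln2)/2+o_k(1)$, and Ding, Sly and Sun~\cite{DSS} found
$r_k$ exactly for large $k$. In two recent, computer-assisted preprints,
Achlioptas and Vorobyev determine $r_k$ for all $k\ge3$. In particular, by
\cite[Theorems 1.1 and 1.2]{AV2} and \cite[Proposition 3]{AV1},
\begin{equation}\label{eq:AV}
\frac15k^22^{-k}\;<\;2^k\ln2-\frac{1+\ln2}{2}-r_k\;<\;\frac25k^22^{-k}
\qquad(k\ge3),
\end{equation}
and $r_3=4.26678\ldots$, $r_4=9.93238\ldots$, $r_5=21.11726\ldots$,
$r_7=87.78529\ldots$, $r_{10}=708.91528\ldots$

For NAE $k$-SAT, Coja-Oghlan and Panagiotou~\cite{CP12} proved
\begin{equation}\label{eq:CP}
s_k=2^{k-1}\ln2-\frac{\ln2}{2}-\frac14+o_k(1).
\end{equation}
This is an asymptotic statement, and less is known for any given $k$. The
condensation threshold has been expressed for every $k$ by a variational
problem over distributions~\cite{CKM}. Spatial coupling gives densities at
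which almost all clauses can be satisfied, and is reported to apply to
NAE-SAT~\cite{AHMU}. To our knowledge, however, the best numerical lower
bounds on $s_k$ are still those of the second moment method, together with
the algorithmic bound $s_3\ge1.514$ of~\cite{ACIM}.

We show that each threshold nearly determines the other. The proof compares
the two random formulas directly and computes neither threshold.

\begin{theorem}\label{thm:main}
For every $k\ge3$,
\[
(1-\delta_k)\,\frac{r_k}{2}\le s_k\le\frac{r_k}{2},
\qquad\text{where}\quad
\delta_k=\frac{1}{2\sqrt{(2^k-1)(2^k-2)}} .
\]
\end{theorem}

Since $r_k\le2^k\ln2$, the two bounds differ by less than $1/4$. The upper
bound takes only a few lines. Yet together with~\eqref{eq:AM} it gives
$r_k\ge2^k\ln2-1-\ln2-o_k(1)$, so the calculation in~\cite{AM} already
suffices to locate $r_k$ within an additive constant.

The lower bound is the substantial part. By~\eqref{eq:CP} and~\cite{CP16},
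$r_k/2-s_k\to(\ln2)/4$, and $\delta_kr_k/2$ has the same limit. Thus the
lower bound is exact up to an additive $o_k(1)$, and for no constant $c<1$
can $\delta_k$ be replaced by $c\,\delta_k$ for all $k$. Inserting the
results of Achlioptas and Vorobyev gives the lower bound in~\eqref{eq:CP}
in an explicit form, valid from $k=3$ on.

\begin{theorem}\label{thm:explicit}
For every $k\ge3$,
\[
s_k>2^{k-1}\ln2-\frac{\ln2}{2}-\frac14-\frac{k^2}{2^{k+2}} .
\]
\end{theorem}

Indeed, \eqref{eq:AV} implies $r_k<(2^k-1)\ln2$, so
$\delta_kr_k/2<\frac{\ln2}{4}\cdot\frac{2^k-1}{2^k-2}<\frac{\ln2}{4}+2^{-k-2}$.
Subtract this from the lower bound on $r_k/2$ given by~\eqref{eq:AV}, and
note that $k^2/5+1/4<k^2/4$.

Table~\ref{tab} shows what Theorem~\ref{thm:main} gives for the values of
$k$ tabulated in~\cite{AM}. It also gives $4.794\le s_4\le4.967$. These
numbers and Theorem~\ref{thm:explicit} are our only uses
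of~\cite{AV1,AV2}.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
$k$ & 3 & 5 & 7 & 10 & 12\\ \hline
Lower bound, \cite{ACIM,AM} & 1.514 & 9.973 & 43.432 & 354.027 & 1418.712\\
Lower bound, this paper & \bf 1.968 & \bf 10.385 & \bf 43.719 & \bf 354.284 & \bf 1418.961\\
Upper bound, this paper & \bf 2.134 & & & & \\
Upper bound, \cite{AM} & 2.214 & 10.505 & 43.768 & 354.295 & 1418.969
\end{tabular}
\caption{Bounds on $s_k$. Our upper bound is listed only where it is the
better one. The entry for $k=12$ uses~\eqref{eq:AV}.}
\label{tab}
\end{table}

The comparison behind Theorem~\ref{thm:main} holds at every density. Let
$U_n(r)$ be the expectation of the least number of clauses of $F_k(n,rn)$
that an assignment fails to satisfy. Define $U_n^{\nae}(r)$ likewise for
NAE-satisfaction. From now on write $\delta=\delta_k$ and
$\gamma=2/(1-\delta)$.

\begin{theorem}\label{thm:max}
For all fixed $k\ge3$ and $r>0$,
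\[
U_n(2r)-o(n)\;\le\;U_n^{\nae}(r)\;\le\;U_n(\gamma r)+o(n).
\]
\end{theorem}

To pass from few violated clauses to none we prove the following. Its
analogue for $k$-SAT is known~\cite{OAI,Pan}.

\begin{lemma}\label{lem:repair}
Let $k\ge3$. If $U_n^{\nae}(r)=o(n)$, then $s_k\ge r$.
\end{lemma}

If $\gamma r<r_k$ then $U_n(\gamma r)=o(n)$, so Theorem~\ref{thm:max} and
Lemma~\ref{lem:repair} give $s_k\ge r$. This is the lower bound in
Theorem~\ref{thm:main}.

Section~\ref{sec:interp} proves the upper bound in Theorem~\ref{thm:main}
and shows why the argument cannot simply be reversed.
Section~\ref{sec:intuition} describes the remedy informally. In
Section~\ref{sec:ground} we reduce Theorem~\ref{thm:max} to a statement
about a single clause, which is proved in Section~\ref{sec:one}.
Lemma~\ref{lem:repair} is proved in Section~\ref{sec:repair}, and
Section~\ref{sec:conc} lists some questions.

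\section{The interpolation method}\label{sec:interp}

We regard assignments as points of $\{-1,1\}^n$. Throughout, $A$ is the set
of assignments that make every literal of a uniformly random clause false.
An ordinary clause forbids $A$, and an NAE clause forbids $A\cup-A$. The
sets $A$ and $-A$ are disjoint and have the same distribution.

We exchange one kind of clause for the other gradually, in the manner
of~\cite{FL,BGT}. Fix $\mu>0$ and an exchange rate $\kappa>0$. For
$x\in[0,1]$ let $\Phi_x$ contain a Poisson number of NAE clauses with mean
$x\mu$, and an independent Poisson number of ordinary clauses with mean
$(1-x)\kappa\mu$. Let $f$ be a function of formulas that changes by a
bounded amount when a clause is added. Write $Df$ and $D^{\nae}f$ for its
change on adding a fresh random clause of either kind. Differentiating the
Poisson probabilities gives
\begin{equation}\label{eq:interp}
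\frac{d}{dx}\,\ex f(\Phi_x)
=\mu\,\ex\bigl[D^{\nae}f(\Phi_x)-\kappa\,Df(\Phi_x)\bigr].
\end{equation}

\subsection{From NAE $k$-SAT to $k$-SAT}

A nonempty set $S$ cannot lie in both $A$ and $-A$. Hence
\begin{equation}\label{eq:split}
\mathbf 1[S\subseteq A\cup-A]\;\ge\;
\mathbf 1[S\subseteq A]+\mathbf 1[S\subseteq-A].
\end{equation}
Take $\kappa=2$, let $f$ be the indicator of unsatisfiability, and
apply~\eqref{eq:split} to the solution set of $\Phi_x$ when that set is
nonempty. Then~\eqref{eq:interp} is nonnegative. So for all $n\ge k$ and
all $\mu$,
\begin{equation}\label{eq:exact}
\Pr[F_k(n,\mathrm{Po}(2\mu))\text{ is satisfiable}]\;\ge\;
\Pr[F_k(n,\mathrm{Po}(\mu))\text{ is NAE-satisfiable}].
\end{equation}
Since Poisson variables are concentrated, $r_k\ge2s_k$. The same mechanism
underlies McDiarmid's comparison of random graphs with random
digraphs~\cite{McD}.

Next let $f$ be the least number of violated clauses. A new clause raises
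$f$ by one if it forbids every optimal assignment, and otherwise leaves $f$
unchanged. Applying~\eqref{eq:split} to the set of optimal assignments,
with $\mu=rn$, proves the first inequality of Theorem~\ref{thm:max}. Here
and below, replacing a Poisson number of clauses by its mean changes
$\ex f$ by $O(\sqrt n)$.

\subsection{From $k$-SAT to NAE $k$-SAT}

For these choices of $f$, no finite $\kappa$ makes the opposite inequality
hold formula by formula. If the solution set is $\{\sigma,-\sigma\}$, an
NAE clause destroys it with probability $2^{1-k}$, while an ordinary clause
never does. Symmetric solution sets cannot be dismissed as exceptional,
since at $x=1$ they are the only ones. We need a function $f$ that is close
to the least number of violated clauses, but whose increments take no
advantage of antipodal solutions.

\section{Intuition}\label{sec:intuition}

Nothing in this section is used in the proofs.

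\subsection{Breaking the symmetry}

Suppose that a random solution $\sigma$ had independent coordinates, and
let $P=\Pr[\sigma\in A]$ and $Q=\Pr[\sigma\in-A]$. If the literals are
false with probabilities $p_1,\ldots,p_k$, then
$PQ=\prod_i p_i(1-p_i)\le4^{-k}$. Measure the cost of a clause by the drop
in the logarithm of the number of solutions. An NAE clause then costs more
than its two halves by
\[
-\ln(1-P-Q)+\ln(1-P)+\ln(1-Q)\approx PQ\le4^{-k},
\]
while the two halves cost at least $2\cdot2^{-k}$ on average. The relative
excess is at most about $2^{-k-1}\approx\delta_k$.

Any distribution on the cube has nearly independent coordinates after a
little random information about its sample is revealed~\cite{Mon,Eld}. For
the pair $\{\sigma,-\sigma\}$, one coordinate is enough. But conditioning
does not commute with the logarithm, so the conditioned costs need not be
the increments of any one function $f$.

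\subsection{Connections to statistical physics}

We will build the conditioning into $f$. We apply a weak Gaussian field in
$L$ instalments, and average over them with the nested fractional moments
of Parisi's recursion~\cite{Gue}. Enriching a model by such a hierarchical
field is a familiar device in spin glass theory; see for
example~\cite{Mou}. The field changes the free energy by at most $L/2$, and
it makes the coordinates nearly independent at most levels of the
hierarchy. We make no assumption about replica symmetry or its breaking.

The difficulty is that an excess of about $PQ$ now arises at every level.
We must show that the \emph{total} excess is still only a fraction
$\delta_k$ of the cost. A weighted harmonic mean provides the potential
function that does this.

\section{Groundwork}\label{sec:ground}

Fix $\beta\ge1$ and an integer $L\ge1$, and let $t_\ell=\ell/L$. For
$W:\{-1,1\}^n\to(0,\infty)$ and $h\in\mathbb R^n$ define
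\begin{equation}\label{eq:rec}
X_L(h)=\ln\sum_\sigma W(\sigma)\,\e^{h\cdot\sigma},\qquad
X_{\ell-1}(h)=\frac1{t_\ell}\ln\ex\,\e^{t_\ell X_\ell(h+g)},
\end{equation}
where $g$ is a centered Gaussian vector with covariance $I/n$. Put
$\Psi(W)=X_0(0)$. Jensen's inequality gives
$\ex X_\ell(h+g)\le X_{\ell-1}(h)\le\ln\ex\,\e^{X_\ell(h+g)}$. Since $X_L$
is convex and $\ex\,\e^{g\cdot\sigma}=\e^{1/2}$, iterating yields
\begin{equation}\label{eq:close}
0\le\Psi(W)-\ln\sum_\sigma W(\sigma)\le L/2 .
\end{equation}

The recursion defines a Markov chain $h_0=0,h_1,\ldots,h_L,\sigma$. Given
$h_{\ell-1}$, the vector $h_\ell$ has density
\[
\exp\bigl(t_\ell X_\ell(h_\ell)-t_\ell X_{\ell-1}(h_{\ell-1})\bigr)
\]
with respect to the law of $h_{\ell-1}+g$. Given $h_L$, the assignment
$\sigma$ has probability proportional to $W(\sigma)\e^{h_L\cdot\sigma}$.

Draw a random clause independently of the chain. With the clause held fixed,
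let
\[
P_\ell=\Pr[\sigma\in A\mid h_\ell],\qquad
Q_\ell=\Pr[\sigma\in-A\mid h_\ell],
\]
and let $p_{\ell,i}$ be the probability given $h_\ell$ that its $i$th
literal is false. We measure the failure of independence by
\[
\rho_\ell=\Bigl|P_\ell-\prod_{i}p_{\ell,i}\Bigr|
+\Bigl|Q_\ell-\prod_{i}(1-p_{\ell,i})\Bigr| .
\]
The next lemma combines known martingale arguments, and we defer its proof
to the Appendix.

\begin{lemma}\label{lem:indep}
For all $n\ge k^2$, all $W$ and all $L$,
$\ \sum_{\ell=0}^{L-1}t_{\ell+1}^2\,(\ex\rho_\ell)^4\le32k^4$.
\end{lemma}

For a set $B$ of assignments let
$\cost_W(B)=\Psi(W)-\Psi(W\e^{-\beta\mathbf 1_B})$, which lies in
$[0,\beta]$. The heart of the paper is the following.

\begin{lemma}\label{lem:one}
For all $k\ge3$, $\beta\ge1$ and $\eps\in(0,1)$ there is $L$ such that, for
all $n\ge k^2$ and all $W$,
\[
\ex\,\cost_W(A\cup-A)\le\gamma\,\ex\,\cost_W(A)+\eps .
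\]
\end{lemma}

Let us deduce the second inequality of Theorem~\ref{thm:max}. Let
$H_\Phi(\sigma)$ count the clauses of $\Phi$ that $\sigma$ violates. Apply
\eqref{eq:interp} to $f(\Phi)=-\Psi(\e^{-\beta H_\Phi})$, with
$\kappa=\gamma$ and $\mu=rn$. By Lemma~\ref{lem:one} the derivative is at
most $\eps rn$. By~\eqref{eq:close},
\[
\beta\min H_\Phi-n\ln2-L/2\;\le\;f(\Phi)\;\le\;\beta\min H_\Phi .
\]
Therefore
\[
U_n^{\nae}(r)\le U_n(\gamma r)+\frac{\eps rn+n\ln2+L/2}{\beta}+O(\sqrt n).
\]
As $L$ does not depend on $n$, we may divide by $n$, let $n\to\infty$, and
then let $\beta\to\infty$. Thus all three theorems follow from
Lemmata~\ref{lem:repair}, \ref{lem:indep} and~\ref{lem:one}.

\section{Proof of Lemma~\ref{lem:one}}\label{sec:one}

For $z\in[0,1]$ let
\[
\eta(z)=-(1-z)\ln(1-z)=z-\sum_{j\ge2}\frac{z^j}{j(j-1)} .
\]
This function is concave, $\eta'(z)=1+\ln(1-z)$, and
$0\le z-\eta(z)\le z^2$. On the triangle $P,Q\ge0$, $P+Q\le1$, define the
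continuous functions
\[
J(P,Q)=\eta(P)+\eta(Q)-\eta(P+Q),\qquad
\varphi(P,Q)=\Bigl(J(P,Q)-2\delta\sqrt{\eta(P)\eta(Q)}\Bigr)_+ .
\]
For $a,P>0$ let $G(a,P)$ be the weighted harmonic mean
\[
\frac1{G(a,P)}=\frac{1-\delta}{a}+\frac{\delta}{P}.
\]
It is jointly concave and at most $a/(1-\delta)$. If $a\le P$ then
$a\le G(a,P)\le P$. We write $G'$ for its derivative in the first argument.

We need two elementary inequalities. The first is where independence, and
the value of $\delta$, enter.

\begin{lemma}\label{lem:product}
If $P=\prod_{i=1}^kp_i$ and $Q=\prod_{i=1}^k(1-p_i)$ with all
$p_i\in(0,1)$, then $\varphi(P,Q)=0$.
\end{lemma}

\begin{lemma}\label{lem:drift}
If $0<a\le P$, $0<b\le Q$ and $P+Q\le1$, then
\[
G'(a,P)\,\eta(a)+G'(b,Q)\,\eta(b)\le
\eta\bigl(G(a,P)+G(b,Q)\bigr)+\varphi(P,Q).
\]
\end{lemma}

We first derive Lemma~\ref{lem:one} from these, and then prove them.

\medskip\noindent\textbf{The costs as a process.}
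Fix the clause. Until the last step, expectations are over the chain only.
Let $u_\ell\in(0,\beta]$ be the amount by which the function $X_\ell$,
evaluated at $h_\ell$, drops when $W$ is replaced by
$W\e^{-\beta\mathbf 1_A}$. The chain remains the one defined by $W$. Then
$u_0=\cost_W(A)$, and~\eqref{eq:rec} gives
\begin{equation}\label{eq:u}
\e^{-u_L}=1-(1-\e^{-\beta})P_L,\qquad
\e^{-t_\ell u_{\ell-1}}=\ex\bigl[\e^{-t_\ell u_\ell}\mid h_{\ell-1}\bigr].
\end{equation}
Define $v_\ell$ and $w_\ell$ in the same way from $-A$ and from $A\cup-A$.
For $t\in(0,1]$ put $\ell=\lfloor tL\rfloor$ and
\[
a(t)=1-\e^{-tu_\ell},\quad b(t)=1-\e^{-tv_\ell},\quad
c(t)=1-\e^{-tw_\ell},\quad P(t)=P_\ell,\quad Q(t)=Q_\ell .
\]
This process has the following properties.
\begin{enumerate}
\item[(i)] Between consecutive times $t_\ell$, both $P$ and $Q$ are
constant, and each of $a,b,c$ solves $t\,\dot z=\eta(z)$.
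\item[(ii)] The left limit of $(a,b,c,P,Q)$ at $t_\ell$ is the conditional
expectation, given $h_{\ell-1}$, of its value at $t_\ell$. For $a,b,c$ this
is~\eqref{eq:u}.
\item[(iii)] At $t=1$ we have $c=a+b$, since $A$ and $-A$ are disjoint.
\item[(iv)] At all times $0<a\le P$ and $0<b\le Q$. This holds at $t=1$
by~\eqref{eq:u}, and it propagates backwards by (i) and (ii) because
$\eta\ge0$.
\end{enumerate}

\noindent\textbf{Early times.}
Let $t_*=\eps/(2\beta^2)$. As $t\to0$ we have $a(t)/t\to u_0$. The jumps
preserve $\ex[a(t)/t]$. Between jumps, the derivative of $a/t$ is
$-(a-\eta(a))/t^2$, which lies in $[-\beta^2,0]$ since $a\le t\beta$. The
same applies to $b$ and $c$. Hence
\begin{equation}\label{eq:early}
\frac{\ex\,a(t_*)}{t_*}\le u_0,\qquad
\frac{\ex\,b(t_*)}{t_*}\le v_0,\qquad
w_0\le\frac{\ex\,c(t_*)}{t_*}+\frac\eps2 .
\end{equation}

\noindent\textbf{Later times.}
Consider
\[
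\Delta=c-G(a,P)-G(b,Q),\qquad Y(t)=\e^{\beta t}\Delta(t)_+/t .
\]
By (iii) and (iv), $Y(1)=0$. The positive part $\Delta_+$ is a convex
function of $(a,b,c,P,Q)$, so by (ii) the jumps do not decrease $\ex Y$.
Between jumps, wherever $\Delta>0$, Lemma~\ref{lem:drift} and the concavity
of $\eta$ give
\[
t\dot\Delta\;\ge\;\eta(c)-\eta(c-\Delta)-\varphi(P,Q)
\;\ge\;\eta'(c)\Delta-\varphi(P,Q)
\;\ge\;(1-t\beta)\Delta-\varphi(P,Q),
\]
where we used $\eta'(c)=1-tw_\ell$. It follows that
$\dot Y\ge-\e^{\beta t}\varphi(P,Q)/t^2$ almost everywhere. Integrating
from $t_*$ to $1$,
\[
\frac{\ex\,\Delta(t_*)}{t_*}\le\ex Y(t_*)\le
\frac{\e^\beta}{t_*^2}\int_{t_*}^1\ex\,\varphi(P(t),Q(t))\,dt .
\]
Since $c\le\Delta+(a+b)/(1-\delta)$, this and~\eqref{eq:early} yield
\begin{equation}\label{eq:final}
w_0\le\frac{u_0+v_0}{1-\delta}+\frac\eps2
+\frac{\e^\beta}{t_*^2}\int_{t_*}^1\ex\,\varphi(P(t),Q(t))\,dt .
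\end{equation}

\noindent\textbf{Averaging over the clause.}
The first term on the right of~\eqref{eq:final} has mean
$\gamma\,\ex\,\cost_W(A)$. The function $\varphi$ is bounded and uniformly
continuous. So by Lemma~\ref{lem:product}, for each $\zeta>0$ there is
$K=K(k,\zeta)$ with $\varphi(P_\ell,Q_\ell)\le\zeta+K\rho_\ell$. By
H\"older's inequality and Lemma~\ref{lem:indep},
\[
\int_{t_*}^1\ex\,\varphi(P(t),Q(t))\,dt\le
\zeta+K\left(\frac{32k^4}{L\,t_*^2}\right)^{1/4}.
\]
Choose $\zeta$ small and then $L$ large, in terms of $k,\beta,\eps$ only,
so that the last term of~\eqref{eq:final} has mean at most $\eps/2$. This
proves Lemma~\ref{lem:one}.\qed

\medskip
In the two remaining proofs, $\xi$ and $\xi'$ are independent and uniform
on $[0,1]$. Since $\eta(0)=0$ and $\eta''(z)=-1/(1-z)$,
\begin{equation}\label{eq:J}
J(P,Q)=PQ\;\ex\,\frac1{1-\xi P-\xi'Q}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
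Consider $k$ independent bits with means $p_i$. Any two complementary
outcomes have probabilities with product $PQ$, and so with sum at least
$2\sqrt{PQ}$. There are $2^{k-1}-1$ such pairs of nonconstant outcomes.
Hence $R=1-P-Q\ge(2^k-2)\sqrt{PQ}$. Put $x=P/R$ and $y=Q/R$, so that
\begin{equation}\label{eq:xy}
\sqrt{xy}\le\frac1{2^k-2}.
\end{equation}
Replacing $\xi,\xi'$ by $1-\xi,1-\xi'$ in~\eqref{eq:J} gives
$J(P,Q)=PQ\,\Lambda/R$, where $\Lambda=\ex\,(1+\xi x+\xi'y)^{-1}$. Now
\[
1+\xi x+\xi'y\ge(1+\xi'y)\Bigl(1+\frac{\xi x}{1+y}\Bigr),
\qquad \frac{x}{1+y}=\frac P{1-P},
\]
and $\ex\,(1+\xi z)^{-1}=\ln(1+z)/z\le(1+z)^{-1/2}$ for $z>0$. At
$z=P/(1-P)$ the middle expression equals $\eta(P)/P$. Therefore
\[
\Lambda\le\frac{\eta(P)}{P\sqrt{1+y}}
\qquad\text{and, symmetrically,}\qquad
\Lambda\le\frac{\eta(Q)}{Q\sqrt{1+x}} .
\]
Multiplying these bounds and using~\eqref{eq:xy},
\[
\frac{J(P,Q)^2}{\eta(P)\eta(Q)}\le\frac{xy}{\sqrt{(1+x)(1+y)}}
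\le\frac{xy}{1+\sqrt{xy}}\le\frac1{(2^k-1)(2^k-2)}=4\delta^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Write $G(a,P)=xP$ and $G(b,Q)=yQ$, where $x,y\in(0,1]$. The function
\[
z^2\eta(1/z)=z-\sum_{j\ge2}\frac{z^{2-j}}{j(j-1)}
\]
is concave on $[1,\infty)$. Since $1/(xP)=(1-\delta)/a+\delta/P$, we get
\[
\frac{\eta(xP)}{(xP)^2}\ge(1-\delta)\frac{\eta(a)}{a^2}
+\delta\,\frac{\eta(P)}{P^2}.
\]
As $G'(a,P)=(1-\delta)(xP)^2/a^2$, this says that
$G'(a,P)\eta(a)\le\eta(xP)-\delta x^2\eta(P)$. The same holds for $b$ and
$Q$. So the left side of the lemma is at most
\[
\eta(xP+yQ)+J(xP,yQ)-\delta x^2\eta(P)-\delta y^2\eta(Q).
\]
By~\eqref{eq:J}, $J(xP,yQ)\le xy\,J(P,Q)$. Also
$x^2\eta(P)+y^2\eta(Q)\ge2xy\sqrt{\eta(P)\eta(Q)}$. The last three terms
therefore sum to at most $xy\,\varphi(P,Q)\le\varphi(P,Q)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:repair}}\label{sec:repair}

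We adapt the deletion argument developed for $k$-SAT
in~\cite{OAI,Pan}, which uses the replacement of short clauses by long
ones~\cite{Fri,Car}. That argument splits the clauses containing a variable
by sign, so that the two values of the variable face independent
constraints. In NAE $k$-SAT every clause constrains both values. We use the
symmetry of the solution set instead, in Lemma~\ref{lem:kill} below.

In this section $n$ is large, and $C$ denotes constants that depend only on
$k$ and $r$. Let random NAE clauses arrive as a Poisson process of rate
$1$, and put $T=rn$. A \emph{partial assignment} is a point of
$\{-1,1,*\}^n$. It violates a clause, of either kind, only if it gives
values to all the variables of the clause and these values are forbidden.
Its \emph{lifetime} is the first arrival time of a clause that it violates,
capped at $T$.

Let $\tau_j$ be the longest lifetime of a partial assignment with at most
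$j$ stars. For a variable $v$, let $\tau_j^v$ be the longest lifetime of
one with a star at $v$ and at most $j$ other stars. Then
$\tau_j\le\tau_j^v\le\tau_{j+1}$.

\begin{lemma}\label{lem:star}
For all $v$ and all $j<n$, $\ \ex\,(\tau_j^v-\tau_j)^{5/4}\le C$.
\end{lemma}

This implies Lemma~\ref{lem:repair}. Adding stars never shortens a
lifetime, so $\tau_{j+1}$ is attained with exactly $j+1$ stars. Each of
these starred variables $v$ has $\tau_j^v=\tau_{j+1}$. Hence
\[
(j+1)(\tau_{j+1}-\tau_j)^{5/4}\le\sum_v(\tau_j^v-\tau_j)^{5/4},
\]
and so $\ex[\tau_{j+1}-\tau_j]\le C(n/(j+1))^{4/5}$. Summing,
$\ex[\tau_{\lfloor\eps n\rfloor}-\tau_0]\le C\eps^{1/5}n$ for every fixed
$\eps\in(0,1)$.

By hypothesis, w.h.p.\ some assignment violates at most $\eps n$ of the
clauses that arrive by time $T$. Starring one variable in each of them
shows that $\tau_{\lfloor\eps n\rfloor}=T$ w.h.p. As $\eps$ is arbitrary,
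$\ex[T-\tau_0]=o(n)$. Given $r'<r$, we therefore have $\tau_0>(r+r')n/2$
w.h.p., and w.h.p.\ at least $r'n$ clauses arrive by that time. So
$F_k(n,r'n)$ is NAE-satisfiable w.h.p., as required.

It remains to prove Lemma~\ref{lem:star}. Fix $v$. The \emph{background}
is the process of NAE clauses that do not contain $v$; its rate is at least
$1/2$. A \emph{short clause} is an ordinary $(k-1)$-clause that does not
contain $v$. Below, $S$ is a set of partial assignments of the variables
other than $v$. A collection of clauses \emph{kills} $S$ if every member of
$S$ violates one of them. Let $q_d(S)$ be the probability that $d$
independent random short clauses kill $S$.

\begin{lemma}\label{lem:kill}
Suppose that $S=-S$, $d\ge1$ and $q_d(S)\ge q>0$. Let $\theta$ be the time
the background takes to kill $S$, capped at $T$. Then
$\ex\,\theta^{5/4}\le C(d^3q^{-3/4})^{5/4}$.
\end{lemma}

\begin{proof}
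The first step is the choice of a maximal link, as in the study of
sunflowers~\cite{ALWZ}. Let $R=2q^{-1/2}$. Among all $0\le i\le d$ and all
lists of $i$ short clauses, choose one that maximizes
\[
R^{-i}\Pr[\text{the list and $d-i$ random short clauses kill }S].
\]
The empty list scores at least $q>R^{-2}$, so $i\le1$. Let $S'$ consist of
the members of $S$ that violate no clause of the list. Put $d'=d-i$ and
$q'=q_{d'}(S')>0$. By maximality, if any $j$ of the $d'$ random clauses are
fixed, the probability of killing $S'$ is at most $R^jq'$.

Draw $d'$ groups of $N=\lceil2dR\rceil$ random short clauses. Let $Z$ count
the ways to pick one clause from each group so that the picked clauses kill
$S'$. Then $\ex Z=N^{d'}q'$. Classifying pairs of picks by the number of
groups in which they agree,
\[
\ex Z^2\le\sum_j\binom{d'}jN^{2d'-j}R^jq'^2
=(1+R/N)^{d'}(\ex Z)^2\le2(\ex Z)^2 .
\]
So $\Pr[Z>0]\ge1/2$. Thus $M=dN\le5d^2q^{-1/2}$ random short clauses kill
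$S'$ with probability at least $1/2$. If $M>n$ the lemma follows from
$\theta\le rn$, so assume $M\le n$.

Next we replace the short clauses, one at a time, by independent stretches
of background of duration $\lambda$. Condition on all the other short
clauses and stretches, and let $S''$ be the part of $S'$ that survives
them. We may assume that $S''$ is nonempty. Suppose that exactly $f$
variables take one and the same non-star value throughout $S''$. A short
clause kills $S''$ with probability
\[
p=2^{1-k}\binom f{k-1}\Big/\binom{n-1}{k-1}
\le\frac14\Bigl(\frac f{n-1}\Bigr)^2 .
\]
If $f<k$ then $p\le Cn^{-2}$. If $f\ge k$, a background clause has all its
literals false throughout $S''$ with probability
\[
p\,\frac{f-k+1}{2(n-k)}\ge\frac{p^{3/2}}{2k}.
\]
The stretch then kills $S''$ with probability at least
$1-\exp(-\lambda p^{3/2}/(4k))$. When $p\ge(8k/\lambda)^2$, this is at
least $1-\e^{-2p}\ge p$. In all cases, one replacement lowers the
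probability of killing by at most $C(\lambda^{-2}+n^{-2})$. Take $\lambda$
to be a large constant times $\sqrt M$. The total loss is then at most
$1/4$, so the background kills $S'$ within time $M\lambda\le CM^{3/2}$ with
probability at least $1/4$.

Finally, $\sigma$ and $-\sigma$ cannot violate the same short clause. Since
$i\le1$ and $S=-S$, it follows that $S=S'\cup-S'$. The background consists
of NAE clauses, so when it kills $S'$ it kills $S$. Disjoint time intervals
give independent attempts. Hence $\theta/(M\lambda)$ is dominated by a
geometric variable of mean $4$, and $M\lambda\le Cd^3q^{-3/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
The number $d$ of clauses that contain $v$ and arrive by time $T$ is
Poisson with mean $kr$. Condition on $d$. If $d=0$ then $\tau_j^v=\tau_j$,
so assume $d\ge1$. Setting $v=1$ turns these clauses into $d$ independent
random short clauses, independent of the background.

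For $t<T$ let $S(t)$ be the set of partial assignments of the other
variables that have at most $j$ stars and violate no background clause up
to time $t$. Put $S(T)=\emptyset$. These sets are symmetric and decreasing,
and they first become empty at time $\tau_j^v$. Let $T^*$ be the first time
$t$ at which the $d$ short clauses kill $S(t)$. Then
$T^*\le\tau_j\le\tau_j^v$.

For $i\ge0$ let $T_i\le\tau_j^v$ be the first time at which
$q_d(S(t))\ge2^{-i}$. This is a stopping time for the background, so
Lemma~\ref{lem:kill} gives
\[
\ex\,(\tau_j^v-T_i)^{5/4}\le Cd^{15/4}\,2^{15i/16}.
\]
Given the background, the event $T^*<T_i$ has probability at most $2^{-i}$.
Indeed, it requires the short clauses to kill the last set $S(t)$ before
time $T_i$. Since $q_d(S(T^*))>0$, there is a least $i$ with $T_i\le T^*$,
and either $i=0$ or $T^*<T_{i-1}$. Therefore
\[
\ex\,(\tau_j^v-T^*)^{5/4}\le
\sum_{i\ge0}2^{1-i}\,\ex\,(\tau_j^v-T_i)^{5/4}\le Cd^{15/4}.
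\]
Averaging over $d$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conc}

As far as thresholds are concerned, a random NAE clause is worth between
$2$ and $2/(1-\delta_k)$ ordinary ones, for every $k\ge3$. The first bound
recovers the factor lost in~\cite{AM}. The second carries results on
$k$-SAT back to NAE $k$-SAT, with an additive loss that vanishes as $k$
grows. It does not determine $s_k$ for any fixed $k$. Three questions
remain.
\begin{enumerate}
\item What is $s_3$? Lemma~\ref{lem:product} is nearly tight only when the
variables are unbiased. Can their actual bias be used to prove $s_3>2$?
\item Can $\gamma$ be lowered to $\ln(1-2^{1-k})/\ln(1-2^{-k})$, the ratio
of the two first moment bounds? For $k=3$ this is $2.154\ldots$, while
$\gamma=2.167\ldots$
\item Inequality~\eqref{eq:exact} holds for every $n$, but it does not turn
a solution of one formula into a solution of the other. Is there an
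efficient reduction between the two search problems that changes the
density by a factor close to $2$?
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{ACIM} D.~Achlioptas, A.~Chtcherba, G.~Istrate and C.~Moore. The
phase transition in 1-in-$k$ SAT and NAE 3-SAT. \emph{SODA}, 2001.

\bibitem{AHMU} D.~Achlioptas, S.~H. Hassani, N.~Macris and R.~Urbanke.
Bounds for random constraint satisfaction problems via spatial coupling.
\emph{SODA}, 2016.

\bibitem{AM} D.~Achlioptas and C.~Moore. The asymptotic order of the random
$k$-SAT threshold. \emph{FOCS}, 2002. arXiv:cond-mat/0209622.

\bibitem{AP} D.~Achlioptas and Y.~Peres. The threshold for random $k$-SAT
is $2^k\log2-O(k)$. \emph{J. Amer. Math. Soc.} 17, 2004.

\bibitem{AV1} D.~Achlioptas and F.~Vorobyev. The random $k$-SAT threshold
is at most the survey propagation prediction. arXiv:2611.40512, 2026.

\bibitem{AV2} D.~Achlioptas and F.~Vorobyev. The random $k$-SAT threshold.
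arXiv:2612.21251, 2026.

\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu and J.~Zhang. Improved bounds
for the sunflower lemma. \emph{Ann. of Math.} 194, 2021.

\bibitem{AC} A.~Auffinger and W.-K. Chen. The Parisi formula has a unique
minimizer. \emph{Comm. Math. Phys.} 335, 2015.

\bibitem{BGT} M.~Bayati, D.~Gamarnik and P.~Tetali. Combinatorial approach
to the interpolation method and scaling limits in sparse random graphs.
\emph{Ann. Probab.} 41, 2013.

\bibitem{Car} G.~Carenini. Electronic Colloquium on Computational
Complexity, report 2026/229, 2026.

\bibitem{CKM} A.~Coja-Oghlan, T.~Kapetanopoulos and N.~M\"uller. The
replica symmetric phase of random constraint satisfaction problems.
arXiv:1802.09311, 2018.

\bibitem{CP12} A.~Coja-Oghlan and K.~Panagiotou. Catching the $k$-NAESAT
threshold. \emph{STOC}, 2012.

\bibitem{CP16} A.~Coja-Oghlan and K.~Panagiotou. The asymptotic $k$-SAT
threshold. \emph{Adv. Math.} 288, 2016.

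\bibitem{DSS} J.~Ding, A.~Sly and N.~Sun. Proof of the satisfiability
conjecture for large $k$. \emph{Ann. of Math.} 196, 2022.

\bibitem{Eld} R.~Eldan. Taming correlations through entropy-efficient
measure decompositions with applications to mean-field approximation.
\emph{Probab. Theory Related Fields} 176, 2020.

\bibitem{FL} S.~Franz and M.~Leone. Replica bounds for optimization
problems and diluted spin systems. \emph{J. Stat. Phys.} 111, 2003.

\bibitem{Fri} E.~Friedgut. Sharp thresholds of graph properties, and the
$k$-SAT problem. \emph{J. Amer. Math. Soc.} 12, 1999.

\bibitem{Gue} F.~Guerra. Broken replica symmetry bounds in the mean field
spin glass model. \emph{Comm. Math. Phys.} 233, 2003.

\bibitem{McD} C.~McDiarmid. Clutter percolation and random graphs.
\emph{Math. Programming Study} 13, 1980.

\bibitem{Mon} A.~Montanari. Estimating random variables from random sparse
observations. \emph{European Trans. Telecommunications} 19, 2008.

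\bibitem{Mou} J.-C. Mourrat. Nonconvex interactions in mean-field spin
glass models. \emph{Probab. Math. Phys.} 2, 2021.

\bibitem{OAI} OpenAI. Computing the random 3-SAT threshold. Preprint,
github.com/openai/math, 2026.

\bibitem{Pan} D.~Panchenko. The satisfiability threshold for random $K$-SAT
and the zero-temperature M\'ezard--Parisi formula. arXiv:2611.35973, 2026.

\bibitem{Zak} P.~Zakharov. Threshold existence for random NAE-$k$-SAT and
random hypergraph $2$-colourability. arXiv:2611.01338, 2026.

\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:indep}}

The conditional mean of $\sigma$ is a bounded martingale, and a large
conditional covariance forces it to move. This is the argument of
stochastic localization~\cite{Eld}. We combine it with the derivative
formulas for Parisi's recursion, as used for example in~\cite{AC}. The
functions $X_\ell$ are smooth with bounded derivatives, which justifies
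differentiating under the integral.

Let $M_\ell$ and $C_\ell$ be the mean and the covariance matrix of $\sigma$
given $h_\ell$. Put $H_\ell=\nabla^2X_\ell(h_\ell)$ and
$\nu_\ell=\|C_\ell\|_{\rm op}/n\le1$. In the next three displays, all
moments are conditional on $h_{\ell-1}$.

We have $\nabla X_L(h_L)=M_L$ and $H_L=C_L$. Differentiating~\eqref{eq:rec}
once shows by backward induction that $\nabla X_\ell(h_\ell)=M_\ell$.
Differentiating it again, and using the law of total covariance,
\[
H_{\ell-1}=\ex H_\ell+t_\ell\Cov(M_\ell),\qquad
C_{\ell-1}=\ex\,C_\ell+\Cov(M_\ell).
\]
Since the $t_\ell$ increase to $1$, backward induction gives
$t_\ell C_{\ell-1}\preceq H_{\ell-1}\preceq C_{\ell-1}$.

Given $h_{\ell-1}=h$, the density of $h_\ell$ at $y$ is proportional to
$\exp(t_\ell X_\ell(y)-n|y-h|^2/2)$. So the gradient in $h$ of the mean of
a function of $h_\ell$ is $n$ times its covariance with $h_\ell$.
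Writing~\eqref{eq:rec} as an integral over $y$ also shows that
$t_\ell\nabla X_{\ell-1}(h)=n(\ex h_\ell-h)$. Differentiating this identity
and the identity $\nabla X_{\ell-1}(h)=\ex M_\ell$, we obtain
\[
\Cov(h_\ell)=\frac In+\frac{t_\ell H_{\ell-1}}{n^2}\preceq\frac{2I}{n},
\qquad
\Cov(M_\ell,h_\ell)=\frac{H_{\ell-1}}{n}.
\]
Let $z$ be a top unit eigenvector of $C_{\ell-1}$. By the Cauchy--Schwarz
inequality,
\[
\ex\,|M_\ell-M_{\ell-1}|^2\ge\Var(z\cdot M_\ell)
\ge\frac{\Cov(z\cdot M_\ell,\,z\cdot h_\ell)^2}{\Var(z\cdot h_\ell)}
\ge\frac n2\,t_\ell^2\,\nu_{\ell-1}^2 .
\]
Martingale increments are orthogonal and $|M_L|^2\le n$. Hence
\begin{equation}\label{eq:nu}
\sum_{\ell=0}^{L-1}t_{\ell+1}^2\,\ex\,\nu_\ell^2\le2 .
\end{equation}

Now condition on $h_\ell$. For a function $F(\sigma)$ with values in
$[0,1]$, the vector $y=\Cov(F,\sigma)$ satisfies
$|y|^2=\Cov(F,y\cdot\sigma)\le|y|\sqrt{n\nu_\ell}$. So the average of
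$|\Cov(F,\sigma_i)|$ over $i$ is at most $\sqrt{\nu_\ell}$. Let $I_j$
indicate that the $j$th literal of the clause is false. Telescoping,
\[
\Bigl|P_\ell-\prod_jp_{\ell,j}\Bigr|\le
\sum_{j=2}^k\bigl|\Cov(I_1\cdots I_{j-1},I_j)\bigr| .
\]
Each $I_j$ has the form $(1\pm\sigma_i)/2$. If the $k$ literals were drawn
independently, the right side would therefore have mean at most
$k\sqrt{\nu_\ell}/2$. For $n\ge k^2$ their variables are distinct with
probability at least $1/2$, so for a random clause the mean is at most
$k\sqrt{\nu_\ell}$. The same bound holds for $Q_\ell$. Thus
$\ex\rho_\ell\le2k\,\ex\sqrt{\nu_\ell}\le2k(\ex\,\nu_\ell^2)^{1/4}$, and
the lemma follows from~\eqref{eq:nu}.\qed

\end{document}
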